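# EXACT LARGE DEVIATIONS FOR SIMULATION ESTIMATORS UNDER QUASILOCAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\alpha(c)$ be the average of the samples that a simulation completes in $c$ units of computer time. For independent, light-tailed samples, $P(\alpha(c)>a)$ is known to decay like a multiple of $c^{-1/2}e^{-\eta^*c}$. We prove such an exact asymptotic for stationary dependent samples. The joint density of past and future, relative to the product of their laws, is assumed to be bounded away from zero and to be a uniform limit of bounded functions of finitely many coordinates. No rate of approximation, mixing rate or Markov structure is required. We also assume that a saddle point exists, that two moment conditions hold, and that the pair (sample, generation time) does not lie on a line. All lattice types are allowed, with the constant replaced by an explicit bounded function of $c$. The result covers models whose limiting log-moment generating function is not $C^3$ near the saddle point.

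## 1 INTRODUCTION

Suppose that a quantity $\alpha$ is to be computed by averaging simulated samples $X_1,X_2,\dots$, and that the $i$th sample takes a random time $\tau_i$ to generate. With a budget of $c$ units of time, the estimator $\alpha(c)$ is the average of the samples completed so far.

Glynn and Whitt (1992) compare such estimators through the central limit theorem. Glynn and Juneja (2008) compare them through the probability that the error exceeds a fixed tolerance. Their main theorem concerns i.i.d. pairs $(X_i,\tau_i)$ with a sufficiently regular joint density and suitable exponential moments. For a level $a>\alpha$ it gives

$$P(\alpha(c)>a)\sim \text{const}\cdot c^{-1/2}e^{-\eta^*c},\qquad c\to\infty .\tag{1}$$

For dependent samples they identify only the exponent $\eta^*$, and they take the samples to be bounded.

In this article we prove the exact asymptotic for a class of stationary dependent samples. The class is defined by a continuity property of the joint density of past and future, with no condition on the modulus of continuity. It contains independent sequences, Markov and hidden Markov models with transition densities bounded above and below, and chains of infinite order with summable variations. Under a saddle point condition and a nondegeneracy condition we find the prefactor in (1). The samples may be unbounded, and they may be discrete, continuous or singular.

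The mathematical difficulty is that the limiting log-moment generating function $\psi$ need not be smooth in this class. We give an example in which it is not $C^3$ near the saddle point, so it cannot be obtained by analytic perturbation of a leading eigenvalue. Two inductions over scales take the place of perturbation theory. One shows that variances grow linearly under the twisted law. The other upgrades the central limit theorem to a local one.

Section 2 states the assumptions and the theorem, derives the theorem from three lemmas, and gives the example. Those lemmas are proved in the appendix, Section 3.

The independent case has been refined by Chi (2007), who obtains uniformity in the level, by Borovkov and Mogulskii (2018), who prove integro-local theorems under Cramér's condition, and by Mogulskii (2018) for arithmetic laws. For dependent samples and a random sample size, the closest results we know concern finite-state Markov modulation (Höglund 1990; Logachov et al. 2021) and Hölder observables of Anosov flows (Waddington 1996). For a fixed sample size, Kontoyiannis and Meyn (2003) treat geometrically ergodic chains. All of these dependent models have a spectral gap and an analytic $\psi$. Under mixing conditions alone, the large deviations results we know are logarithmic, as in Bryc (1992). Our theorem contains the main theorem of Glynn and Juneja. It is stated for a fixed level, and it does not cover every model in the other papers just cited.

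## 2 FRAMEWORK

### 2.1 Preliminaries

Let $(\xi_i:i\in\mathbb Z)$ be a stationary coordinate process with values in a standard Borel space, with law $P$ and shift $\vartheta$. Let $(X_i,\tau_i)$ be a fixed measurable function of $\xi_i$, with $\tau_i\ge0$. Put

$$S_n=\sum_{i=1}^nX_i,\quad T_n=\sum_{i=1}^n\tau_i,\quad Z_n=(S_n,T_n),\quad N(c)=\sup\{n:T_n\le c\},$$

and $\psi(\theta,\eta)=\lim n^{-1}\log Ee^{\theta S_n+\eta T_n}$. We subtract the level $a$ from each $X_i$. The events $\{\alpha(c)>a\}$ and $\{S_{N(c)}>0\}$ then agree outside $\{\tau_1>c\}$, which is negligible by (2) below.

For $I\subset\mathbb Z$, let $\mathcal F_I=\sigma(\xi_i:i\in I)$ and $Z_I=\sum_{i\in I}(X_i,\tau_i)$. Write $x$ for a past $(\xi_i)_{i\le0}$ and $y$ for a future $(\xi_i)_{i>0}$, and let $P^-,P^+$ be their laws. A function is *local* if it is bounded, measurable and depends on finitely many coordinates. It is *quasilocal* if it is a uniform limit of local functions. The quasilocal functions of the past and of the future form $\mathcal Q^-$ and $\mathcal Q^+$. The letter $C$ denotes finite constants, and $\|\cdot\|$ is the supremum norm.

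**Assumption 1** *(a) $P(dx,dy)=K(x,y)P^-(dx)P^+(dy)$ for a quasilocal $K\ge0$.*

*(b) For some $r\ge0$ and $\kappa>0$, $P(A\cap B)\ge\kappa P(A)P(B)$ for all $A\in\mathcal F_{\le0}$ and $B\in\mathcal F_{>r}$.*

Let $\Gamma$ be the group of $\omega\in\mathbb R^2$ for which $e^{i\omega\cdot Z_1}$ is a.s. a constant, denoted $\zeta(\omega)$.

**Assumption 2** *(a) $Z_1$ is not concentrated on a line, so that $\Gamma$ is discrete.*

*(b) For each $\omega\notin\Gamma$ there is a $k$ such that $e^{i\omega\cdot Z_k}$ is not a.s. a function of $(\xi_j:j\notin[1,k])$.*

If $\inf K>0$, both parts (b) hold automatically, with $r=0$ and $k=1$. Indeed, the joint law of $(\xi_j)_{j\le0}$, $\xi_1$ and $(\xi_j)_{j>1}$ is then equivalent to the product of its marginals. These parts serve only to allow $K$ to vanish.

**Assumption 3** *There are $\theta^*,\eta^*>0$ such that, with $W_n=e^{\theta^*S_n+\eta^*T_n}$,*

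$$E[(1+|Z_1|^2)W_1]<\infty,\qquad E[\sqrt{\tau_1}\,e^{\eta^*\tau_1}]<\infty,\tag{2}$$

$$\psi(\theta^*,\eta^*)=0,\qquad n^{-1}E[S_nW_n]\to0.\tag{3}$$

The second condition in (3) is the saddle point equation $\partial_\theta\psi=0$, written without a derivative. Section 2.3 gives criteria for the assumptions.

The first lemma constructs the twisted law. It is a theorem of Ruelle–Perron–Frobenius type, in the spirit of Walters (1978), for a measurable state space and an unbounded weight.

**Lemma 1** *Suppose that Assumption 1 holds, $EW_1<\infty$ and $\psi(\theta^*,\eta^*)=0$. There is a unique stationary law $\tilde P$ such that*

$$C^{-1}W_n\le d\tilde P/dP\le CW_n\quad\text{on }\mathcal F_{[1,n]},\ n\ge1.\tag{4}$$

*There are $h^\pm\in\mathcal Q^\pm$, bounded away from zero, such that the following hold.*

*(i) $h^-=\lim E[W_n|\mathcal F_{\le0}]/EW_n$ a.s., and $E[W_n\,V\circ\vartheta^n]\to E[h^+V]$ for $V\in L^1(P^+)$.*

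*(ii) For $b\in\mathcal Q^+$ and $b'\in\mathcal Q^-$, uniformly over bounded $\mathcal F_{[1,n]}$-measurable $F$,*

$$E[W_nF\,b\;b'\circ\vartheta^n]=\tilde E\big[F\,(b/h^+)\,(b'/h^-)\circ\vartheta^n\big]+o(1)\tilde E|F|.\tag{5}$$

*(iii) $\tilde P$ satisfies Assumption 1(a) with $\tilde K=K/(h^-h^+)$. For $P^-$-a.e. $x$ and $P^+$-a.e. $y$,*

$$\tilde E[1/h^+]=1,\qquad \tilde E[K(\cdot,y)/h^-]=h^+(y),\qquad \tilde E[K(x,\cdot)/h^+]=h^-(x).\tag{6}$$

*(iv) There are $q(g)\downarrow0$ such that, for integrable $U$ and $V$ measurable with respect to $\mathcal F_{\le0}$ and $\mathcal F_{>g}$,*

$$|\tilde E[UV]-\tilde EU\,\tilde EV|\le q(g)\,\tilde E|U|\,\tilde E|V|.\tag{7}$$

*(v) If $P$ satisfies Assumption 2, so does $\tilde P$, with the same $\Gamma$.*

Property (7) is called psi-mixing. It implies uniform mixing and ergodicity. By (4) and the ergodic theorem,

$$n^{-1}E[S_nW_n]=EW_n\cdot\tilde EX_1+o(1),$$

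and $EW_n$ is bounded above and below. So the second condition in (3) is equivalent to $\tilde EX_1=0$. Put $\lambda=1/\tilde E\tau_1$ and $\mu=(0,1/\lambda)$.

**Lemma 2** *Under Assumptions 1–3, the covariance matrix of $Z_n/\sqrt n$ under $\tilde P$ converges to a positive definite matrix $\Sigma$, and $(Z_n-n\mu)/\sqrt n\Rightarrow N(0,\Sigma)$ under $\tilde P$.*

Let $\tilde\sigma^2=\Sigma_{11}$, and let $\phi$ be the $N(0,\Sigma)$ density.

### 2.2 An Exact Asymptotic for Stationary Random Vectors

Let $G$ be the smallest closed subgroup of $\mathbb R^2$ that carries $Z_1$. It is the plane, a family of equally spaced parallel lines, or a lattice. Let $m_G$ be its Haar measure, normalized so that the mass of a large disc is asymptotic to its area. Define

$$H(w)=\lim_nE[W_n;\tau_{n+1}>w]=E[h^+;\tau_1>w],$$

$$\Theta(c)=\int_{s>0,\ t\le c}e^{-\theta^*s+\eta^*(c-t)}H(c-t)\,m_G(ds,dt).\tag{8}$$

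**Theorem 1** *Under Assumptions 1–3, $\Theta$ is bounded and bounded away from zero, and as $c\to\infty$,*

$$P(S_{N(c)}>0)\sim\sqrt{\frac{\lambda}{2\pi}}\;\frac{\Theta(c)}{\tilde\sigma}\;\frac{e^{-\eta^*c}}{\sqrt c}.\tag{9}$$

*In particular, if $G=\mathbb R^2$, then*

$$\lim_{c\to\infty}\sqrt c\,e^{\eta^*c}P(S_{N(c)}>0)=\sqrt{\frac{\lambda}{2\pi}}\;\frac{E[h^+(e^{\eta^*\tau_1}-1)]}{\tilde\sigma\,\theta^*\eta^*}.\tag{10}$$

*For $P^-$-a.e. $x$, the same formulas hold for the simulation started from the past $x$, with the right sides multiplied by $h^-(x)$.*

For i.i.d. pairs, $K=h^\pm=1$ and $\tilde\sigma^2$ is the twisted variance of $X_1$. A joint density forces $G=\mathbb R^2$, and (10) becomes the formula of Glynn and Juneja (2008, Theorem 1). Their hypotheses imply ours by Proposition 1(b) below.

The proof rests on the following local estimates. We write $\hat f(\omega)=\int f(z)e^{-i\omega\cdot z}dz$.

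**Lemma 3** *Under Assumptions 1–3, for all $n\geq1$ and $z\in\mathbb R^2$,*

$$\tilde P(|Z_n-z|\le1)\le\frac{C}{n+|z-n\mu|^2}.\tag{11}$$

*If $U\in\mathcal Q^+$, $V\in\mathcal Q^-$, and $f$ is a Schwartz function with $\hat f$ of compact support, then uniformly in $z$,*

$$n\tilde E[U\,V\circ\vartheta^n f(Z_n-z)]=\tilde EU\,\tilde EV\,\phi\Big(\frac{z-n\mu}{\sqrt n}\Big)\sum_{\omega\in\Gamma}\hat f(\omega)\zeta(\omega)^ne^{-i\omega\cdot z}+o(1).\tag{12}$$

Summing over $n$ gives a renewal theorem. Put $\varkappa=\sqrt{\lambda/2\pi}/\tilde\sigma$, and choose $z_c\in G$ with $z_c-(0,c)$ bounded.

**Lemma 4** *Under Assumptions 1–3, let $b\in\mathcal Q^+$ and $b'\in\mathcal Q^-$ be nonnegative, and set*

$$\mathcal U(dz)=\sum_{n\ge1}E[W_n\,b\;b'\circ\vartheta^n;Z_n\in dz].$$

*Then the unit disc centered at $(s,t)$ has $\mathcal U$-measure at most*

$$C\|b\|\|b'\|(1+|t|)^{-1/2},\tag{13}$$

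*and, vaguely as $c\to\infty$,*

$$\sqrt c\;\mathcal U(z_c+\cdot)\to\varkappa\,\tilde E[b/h^+]\,\tilde E[b'/h^-]\,m_G.\tag{14}$$

**Proof.** Summing (11) over $n$ and using (4) gives (13). Hence the left side of (14) gives mass at most $C(1+|z|)^{1/2}$ to the unit disc at $z$, uniformly in $c$. The functions $f$ of Lemma 3 are dense in the Schwartz space, so it suffices to test (14) against them.

By (11) and the rapid decay of $f$,

$$\tilde E|f(Z_n-z_c)|\le \frac{C}{n+|z_c-n\mu|^2}.$$

After multiplication by $\sqrt c$, the terms with $|n-\lambda c|>A\sqrt c$ therefore contribute $O(1/A)$. To the other terms apply (5) and (12), with $U=b/h^+$ and $V=b'/h^-$. The errors add up to $o(1)$.

Writing $n=\lambda c+v\sqrt c$, we see that

$$\sqrt c\sum_{|n-\lambda c|\le A\sqrt c}\frac{\zeta(\omega)^n}{n}\,\phi\Big(\frac{z_c-n\mu}{\sqrt n}\Big)$$

tends to $\lambda^{-1}\int_{-A}^A\phi(0,v\lambda^{-3/2})\,dv$ if $\zeta(\omega)=1$. This limit tends to $\varkappa$ as $A\to\infty$. If $\zeta(\omega)\ne1$, the sum tends to zero by summation by parts.

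The $\omega$ with $\zeta(\omega)=1$ form the annihilator of $G$. For them $e^{-i\omega\cdot z_c}=1$, and by Poisson summation the values $\hat f(\omega)$ add up to $\int f\,dm_G$. ■

**Proof.** [**Theorem 1**] We show that for nonnegative $b\in\mathcal Q^+$,

$$\sqrt c\,e^{\eta^*c}E[b;S_{N(c)}>0]=\varkappa\,\tilde E[b/h^+]\,\Theta(c)+o(1),\tag{15}$$

and that $\Theta$ is bounded above and below. In view of (6), the choices $b=1$ and $b=K(x,\cdot)$ then give the theorem.

The function $\Theta$ is bounded because $Ee^{\eta^*\tau_1}<\infty$ and unit squares have bounded $m_G$-measure. By uniform approximation it is therefore enough to prove (15) when $b$ is $\mathcal F_{[1,k]}$-measurable.

An invariant event belongs, up to null sets, to both $\mathcal F_{\le0}$ and $\mathcal F_{>r}$. So $P$ is ergodic by Assumption 1(b), and $N(c)<\infty$ a.s. Put

$$f_{c,w}(s,t)=e^{-\theta^*s+\eta^*(c-t)}\,I(s>0,\ c-w<t\le c).$$

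Conditioning on the samples after the $n$th gives, for $n\ge k$,

$$e^{\eta^*c}E[b;N(c)=n,S_n>0]=\int E\big[W_n\,b\;K(\cdot,y)\circ\vartheta^n\,f_{c,\tau_1(y)}(Z_n)\big]P^+(dy).\tag{16}$$

Let $\mathcal U_y$ be the measure of Lemma 4 with $b'=K(\cdot,y)$. By (13) and the inequality $c\le(1+j)(1+|c-j|)$,

$$\sqrt c\int f_{c,w}\,d\mathcal U_y\le C\sum_{0\le j\le w}\sqrt{1+j}\;e^{\eta^*j}\le C\sqrt{1+w}\;e^{\eta^*w}.\tag{17}$$

With $w=\tau_1(y)$ this bound is integrable, by (2). Dominated convergence and (11) show that for each fixed $n$ both sides of (16) are $o(c^{-1/2})$. So the terms $n<k$ do not matter.

Now fix $y$ and $w=\tau_1(y)$. By (13), the region $s>R$ contributes $O(e^{-\theta^*R})$ to the left side of (17), uniformly in $c$. The same is true for $\int f_{c,w}\,dm_G$.

On the remaining region, $f_{c,w}(z_c+\cdot)$ is a bounded multiple of a fixed exponential function, times the indicator of a rectangle lying in a fixed compact set. Both sides of (14) are carried by $G$. Each component of $G$ is a plane, a line or a point, and on it $m_G$ is a multiple of Lebesgue or counting measure. By Pólya's theorem on each of the finitely many components involved, (14) holds uniformly over such functions. Using (6), we get for a.e. $y$

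$$\sqrt c\int f_{c,w}\,d\mathcal U_y-\varkappa\,\tilde E[b/h^+]\,h^+(y)\int f_{c,w}\,dm_G\to0.$$

Integrating over $y$, with (17) for domination, proves (15).

It remains to bound $\Theta$ below. Choose $w_0>0$ with $P(0<\tau_1\le w_0)>0$ and $P(\tau_1\ge w_0)>0$. Then $G$ contains a lattice $\Lambda$ with a basis vector whose second coordinate lies in $(0,w_0]$. For a suitable $R$ independent of $c$, every coset of $\Lambda$ meets $(0,R]\times(c-w_0,c]$. Since $m_G$ is $\Lambda$-invariant, the measure of this rectangle is at least that of a fundamental domain of $\Lambda$, which is positive. On the rectangle, $H(c-t)\ge P(\tau_1\ge w_0)\inf h^+$. Hence $\inf\Theta>0$. ■

### 2.3 Scope of the Assumptions

A stationary Markov chain satisfies Assumption 1 if its transition density with respect to the invariant law is bounded and some iterate of it is bounded below. Here $K$ is the transition density itself. Adjoining independent noise to the state gives hidden Markov models. The next result treats infinite memory and the saddle point.

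**Proposition 1** *(a) Suppose that $\xi_1$, given the past $x$, has a positive density $p(x,\cdot)$ with respect to a fixed measure. Let $\mathrm{var}_j$ be the supremum of $|\log p(x,e)-\log p(x',e)|$ over all $e$ and all $x,x'$ that agree in their last $j$ coordinates. If $\sum_{j\ge0}\mathrm{var}_j<\infty$, then Assumption 1 holds with $\inf K>0$.*

*(b) Under Assumption 1, suppose that $\theta^*,\eta^*>0$, that $Ee^{\theta X_1+\eta\tau_1}$ is finite near $(\theta^*,\eta^*)$ and near $(0,\eta^*)$, and that $\psi(\theta^*,\eta^*)=\min_\theta\psi(\theta,\eta^*)=0$. Then Assumption 3 holds.*

**Proof.** (a) Fix a past $x^0$. The law of the future given $x$ has density

$$D(x,y)=\prod_{n\ge0}\frac{p(xy_1\cdots y_n,\,y_{n+1})}{p(x^0y_1\cdots y_n,\,y_{n+1})}$$

with respect to the law given $x^0$. The logarithm of the $n$th factor is quasilocal and bounded by $\mathrm{var}_n$. So $\log D$ is quasilocal, and $K(x,y)=D(x,y)/\int D(x',y)P^-(dx')$.

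(b) Only $\tilde EX_1=0$ needs proof. For small $|u|$, the sequence $\|\tilde K\|\tilde Ee^{uS_n}$ is submultiplicative, with growth rate $\psi(\theta^*+u,\eta^*)\ge0$. So it is at least 1.

Take $u=v/n$. For a small fixed $u_0>0$ and large $n$, Jensen's inequality gives

$$\tilde Ee^{2vS_n/n}\le\big(\tilde Ee^{\pm u_0S_n}\big)^{2|v|/(nu_0)}\le C_v,$$

where the sign is that of $v$. The ergodic theorem and uniform integrability now yield $\|\tilde K\|e^{v\tilde EX_1}\ge1$ for every real $v$. Hence $\tilde EX_1=0$. ■

**Proposition 2** *There is a model satisfying Assumptions 1–3 in which, for every $\eta>0$, $\psi(\cdot,\eta)$ is not $C^3$ on any interval.*

**Proof.** Let $a_k=4^{-k}$ for $k\geq 1$, and let $L_k$ be rapidly increasing powers of 4. Let $Y_i^k$ be independent standard normal variables, and put $N_i^k=L_k^{-1/2}\sum_{j=1}^{L_k}Y^k_{i-j}$. Given these, let $e_i^k$ be independent signs with means $a_kL_k^{-1}\sin N_i^k$. Set

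$$\xi_i=(Y_i^k,e_i^k)_{k\ge1},\qquad X_i=\sum_ka_kY_i^k-1,\qquad\tau_i=1+\sum_ka_ke_i^k .$$

Here $\mathrm{var}_j\le C\sum_{k:L_k>j}a_k/L_k$, which is summable. Also $X_1$ and $\tau_1$ are independent and nonconstant. So Assumptions 1 and 2 hold.

The convex function $\eta\mapsto\min_\theta\psi(\theta,\eta)$ is finite, negative at 0, and tends to $\infty$ because $\tau_i\ge2/3$. Let $\eta^*>0$ be its zero and $\theta^*$ a minimizer there. Jensen's inequality gives $\theta^*\ge\eta^*$, so Proposition 1(b) applies.

Integrating out the signs and shifting the normal variables gives

$$\psi(\theta,\eta)=\tfrac12\theta^2\sum_ka_k^2-\theta+\eta+\sum_k\log\cosh(a_k\eta)+\sum_k\Pi_k(\theta,\eta),$$

$$\Pi_k=\lim_n\frac1n\log E\prod_{i=1}^n\big(1+\beta_k\sin(N_i^k+\pi\theta/d_k)\big),$$

where $\beta_k=a_k\tanh(a_k\eta)/L_k$ and $d_k=\pi/(a_k\sqrt{L_k})$. Each $\Pi_k$ has period $2d_k$ in $\theta$. It is real-analytic, being the logarithm of the leading eigenvalue of an analytic family of positive operators whose $L_k$th powers have kernels bounded above and below.

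Jensen's inequality bounds $\Pi_k$ from below. Hölder's inequality over the residue classes of $i$ modulo $L_k$, within which the $N_i^k$ are independent, bounds it from above. With $\Upsilon=\sin(N_1^k+\pi\theta/d_k)$, the bounds are

$$E\log(1+\beta_k\Upsilon)\le\Pi_k\le L_k^{-1}\log Ee^{L_k\beta_k\Upsilon}.$$

For $\eta>0$ they give

$$|\Pi_k-\beta_ke^{-1/2}\sin(\pi\theta/d_k)|\le L_k\beta_k^2\le\beta_k/4 .$$

Take third differences in $\theta$, with step $d_k$, at any point where $\sin(\pi\theta/d_k)=1$. The third difference of $\Pi_k$ has modulus at least $2\beta_k$. Those of the $\Pi_j$ with $j>k$ vanish, since $d_k/d_j$ is an even integer. Those of the $\Pi_j$ with $j<k$ total at most $C_kd_k^3$ for $\eta\in[1/k,k]$, where $C_k$ does not depend on $L_k$.

Since $\beta_k/d_k^3$ is proportional to $\sqrt{L_k}$, we can choose $L_k$ so that the third difference of $\psi$ has modulus at least $kd_k^3$ for these $\eta$. The points in question are $2d_k$ apart, and the claim follows. ■

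## 3 APPENDIX

### 3.1 Proofs for Section 2.1

An $L^\infty$ limit of local functions has a quasilocal version, and we always use one. If two laws have the same null sets in $\mathcal F_I$ for every finite $I$, then a quasilocal function has the same essential supremum under both. So almost sure equalities and weak inequalities between quasilocal functions pass from one law to the other, even if the laws are mutually singular. We call this the *transfer principle*.

**Proof.** [**Lemma 1**] *Step 1: an eigenfunction.* Let $U,V\ge0$ be integrable and measurable with respect to $\mathcal F_{\le0}$ and $\mathcal F_{>r}$. For a small fixed $\delta$, Assumption 1 gives

$$E[UW_rV]\ge\delta\big(\kappa-\|K\|^2P(W_r<\delta)\big)EU\,EV=\kappa_0\,EU\,EV,\qquad\kappa_0>0.\tag{18}$$

So $\|K\|EW_n$ is submultiplicative and $\kappa_0EW_{n-r}$ is supermultiplicative. Since $\psi(\theta^*,\eta^*)=0$, it follows that $\|K\|^{-1}\le EW_n\le\kappa_0^{-1}$.

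On $L^\infty(P^-)$ define $\mathcal Lu=E[W_1\,u\circ\vartheta\,|\,\mathcal F_{\le0}]$. This operator is weak\* continuous, and

$$\mathcal L^nu(x)=\int K(x,y)W_n(y)\,u(xy_1\cdots y_n)\,P^+(dy).\tag{19}$$

If $u\ge0$ is $\mathcal F_{(-k,0]}$-measurable and $n\ge k+2r$, then the bound on $K$ and two uses of (18) give

$$C^{-1}E[W_k\,u\circ\vartheta^k]\le\mathcal L^nu\le CE[W_k\,u\circ\vartheta^k].\tag{20}$$

Let $v_k(u)$ be the $L^\infty$ distance from $u$ to the $\mathcal F_{(-k,0]}$-measurable functions. Let $\epsilon_k\to0$ bound the uniform error of an $\mathcal F_{(-k,k]}$-measurable approximation to $K$. Substituting approximations to $K$ and $u$ in (19) gives, for all $n$,

$$v_k(\mathcal L^nu)\le C(\epsilon_k\|u\|+v_k(u)).\tag{21}$$

Let $h^-$ be a weak\* cluster point of the Cesàro averages of $\mathcal L^n1$. Then $\mathcal Lh^-=h^-$, and $C^{-1}\le h^-\le C$ by (20). The set $\{v_k\le C\epsilon_k\}$ is weak\* closed, being the sum of a closed subspace and a compact ball. So $v_k(h^-)\le C\epsilon_k$ and $h^-\in\mathcal Q^-$. Normalize so that $Eh^-=1$.

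*Step 2: the twisted law.* The operator $\mathcal Mu=\mathcal L(h^-u)/h^-$ is positive, fixes the constants, and also satisfies (20) and (21). Let osc denote essential oscillation. Apply (20) to $u-\inf u$ and $\sup u-u$ for $\mathcal F_{(-k,0]}$-measurable $u$, and then approximate. This gives, for every $u$,

$$\operatorname{osc}\mathcal M^{k+2r}u\le(1-\kappa_1)\operatorname{osc}u+4v_k(u),$$

with $\kappa_1>0$ independent of $k$. Iterating and using (21),

$$\operatorname{osc}\mathcal M^{j(k+2r)}u\le2(1-\kappa_1)^j\|u\|+C(\epsilon_k\|u\|+v_k(u)).$$

Hence for $u\in\mathcal Q^-$, $\mathcal M^nu$ converges in $L^\infty$ to a constant $\pi(u)$. The convergence is uniform over bounded families on which $v_k\to0$ uniformly.

By (20), $\pi$ is countably additive on each $\mathcal F_{(-k,0]}$. Moreover $\pi\mathcal M=\pi$ and $\mathcal M(u\cdot u'\circ\vartheta^{-1})=u'\mathcal Mu$. So $\pi$ extends to a stationary law $\tilde P$ that satisfies (4) and

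$$\tilde E[u\circ\vartheta^n|\mathcal F_{\le0}]=\mathcal M^nu,\qquad u\in\mathcal Q^-.\tag{22}$$

The transfer principle applies to $P$ and $\tilde P$.

*Step 3: parts (i)–(iii).* Put $h^+(y)=\tilde E[K(\cdot,y)/h^-]$, which is quasilocal. Part (i) follows from $\mathcal L^n1=h^-\mathcal M^n(1/h^-)$ and

$$E[W_n\,V\circ\vartheta^n]=\int V(y)\,E\big[h^-\mathcal M^n(K(\cdot,y)/h^-)\big]P^+(dy).$$

For local $U\in\mathcal Q^-$ and bounded $\mathcal F_{[1,n]}$-measurable $F$, (19) and (22) give

$$\tilde E[UF]=\int\frac{U(x)}{h^-(x)}\int K(x,y)W_n(y)F(y)\,h^-(xy_1\cdots y_n)\,P^+(dy)\,\tilde P^-(dx).\tag{23}$$

Up to a uniform $o(1)$, $h^-(xy_1\cdots y_n)$ does not depend on $x$. Taking $U=1$ therefore gives

$$\tilde EF=E[W_nF\,h^+\,h^-\circ\vartheta^n]+o(1)E[W_n|F|].\tag{24}$$

Comparison with (4) shows that $E[h^+|\mathcal F_{[1,n]}]\ge C^{-1}$ for large $n$. So $h^+\ge C^{-1}$ a.s., and we replace $h^+$ by $\max(h^+,C^{-1})$.

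Now apply (24) to $F$ times an $\mathcal F_{[1,n]}$-measurable approximation of $(b/h^+)(b'/h^-)\circ\vartheta^n$ with uniform error $o(1)$. This proves (5).

For a fixed local $F$, (5) shows that the inner integral in (23) converges boundedly to $\tilde E[FK(x,\cdot)/h^+]$. This identifies $\tilde K$.

The first identity in (6) is (5) with $F=b=1$ and $b'=h^-$. The other two say that $\tilde K$ integrates to 1 in each variable. They hold $P$-a.s. by the transfer principle.

*Step 4: parts (iv), (v) and uniqueness.* For $U\in L^1(\tilde P^-)$ and $V\in L^1(\tilde P^+)$, (iii) and (22) give

$$\tilde E[U\,V\circ\vartheta^g]=\int V(y)\,\tilde E[U\,\mathcal M^g\tilde K(\cdot,y)]\,\tilde P^+(dy).$$

By Step 2, $\mathcal M^g\tilde K(\cdot,y)\to1$ in $L^\infty$, uniformly over a.e. $y$. This proves (7). Any other stationary law satisfying (4) is absolutely continuous with respect to the ergodic law $\tilde P$, and so equals it.

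For (v), let $F$ be the indicator of an event in $\mathcal F_{[1,k]}$, and put

$$J_F(x,y)=\int K(x,y')F(y')K(xy'_1\cdots y'_k,\,y)\,P^+(dy').$$

This quasilocal function is the density of $E[F;(\xi_j)_{j\le0}\in dx,(\xi_j)_{j>k}\in dy]$ with respect to $P^-\otimes P^+$. By (22), the corresponding density for $\tilde P$ is $J_{FW_k}/(h^-h^+)$, which is positive at exactly the same points.

Now $e^{i\omega\cdot Z_k}$ is a function of the outside coordinates if and only if $J_FJ_{1-F}=0$ a.e. for every indicator $F$ determined by $e^{i\omega\cdot Z_k}$. By the transfer principle, this condition is the same for $P^-\otimes P^+$ and $\tilde P^-\otimes\tilde P^+$. ■

From here on, all moments refer to $\tilde P$. The variance in Lemma 2 would be classical if the maximal correlations at distances $2^k$ were summable (Ibragimov 1975). No such rate is available. The next lemma shows that summability is automatic for blocks whose lengths are comparable to their distance.

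Let $\rho(g,L)$ be the supremum of $|\mathrm{Cov}(U,V)|$ over $\|U\|_2,\|V\|_2\le1$, where $U$ and $V$ depend on two intervals that are separated by at least $g$ sites and lie in a common interval of $L$ sites. Put $\rho_{k,m}=\rho(2^{k-m},2^k)$.

**Lemma 5** *For a stationary law satisfying (7), $\sum_{k\ge m}\rho_{k,m}<\infty$ for every $m\ge2$.*

**Proof.** The idea is that correlations at different scales can be made to add up across a single gap, where (7) bounds their total. Fix $\delta\le1/200$, an integer $R\ge\delta^{-2}$, and $g_0$ with $q(g_0)\le\delta^2$. In this proof the constants $C$ are absolute.

A *probe of length $l$* is a finite family of pairs $(U_i,V_i)$ of nonnegative variables with mean one, such that:

- all the variables depend on one interval of $l\ge g_0$ sites;
- for each $i$, the sites of $U_i$ lie to the left of those of $V_i$, with at least $g_0$ sites between them;
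- the averages over $i$, written $\operatorname{av}U_i$, $\operatorname{av}V_i$ and $\operatorname{av}U_iV_i$, have $L^2$ norms at most 100.

Its *value* is $v=\operatorname{av}\tilde E[U_iV_i]$. By (7), every value lies in $[1/2,3/2]$. The pair $(1,1)$ is a probe of length $g_0+2$.

*Extension step.* Take a probe of length $l$ and value $v$. Let $A,B\ge0$ have mean one and $L^2$ norms at most 2. Suppose they depend on the left and right intervals in the definition of $\rho(g,L)$, where $g\ge4Rl$ is a multiple of 4. We claim that there is a probe of length $L$ whose value $v'$ satisfies

$$|v'-v-v\,\mathrm{Cov}(A,B)|\le C\delta\rho',\qquad\rho'=\rho(g/4,L).\tag{25}$$

Place $R$ translates of the probe between $A$ and $B$, separated from each other by $l$ sites and from $A$ and $B$ by at least $g/4$ sites. Let $i$ now index all the translated pairs.

Let $Y_i$ stand for $U_i$, for $V_i$ or for $U_iV_i$, and put $Y=\operatorname{av}(\pm Y_i)$ with arbitrary signs. Then $Y$ is the mean of $R$ variables, one for each translate, each of $L^2$ norm at most 100. By (7),

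$$\mathrm{Var}\,Y\le100^2(R^{-1}+\delta^2)\le2\cdot10^4\delta^2\le1.\tag{26}$$

With $Y_0=Y-\tilde EY$, we have

$$\tilde E[AY_0B]=\mathrm{Cov}(AY_0,B)+\mathrm{Cov}(A,Y_0),$$

and $\|AY_0\|_2\le2\|A\|_2\|Y_0\|_2$ by (7). Hence $\tilde E[AY_0B]$, $\tilde E[AY_0]$ and $\tilde E[Y_0B]$ have modulus at most $C\delta\rho'$.

Put $a_i=\tilde E[AU_i]$ and $b_i=\tilde E[V_iB]$. Both lie in $[1/2,3/2]$. Suitable choices of the signs give

$$\operatorname{av}\Big(|a_i-1|+|b_i-1|+\big|\tilde E[AU_iV_iB]-\tilde E[AB]\,\tilde E[U_iV_i]\big|\Big)\le C\delta\rho'.\tag{27}$$

Define $U_i'=AU_i/a_i$ and $V_i'=V_iB/b_i$. By (26), $\|\operatorname{av}U_iV_i\|_2\le5/2$. So by (7),

$$\|\operatorname{av}U_i'V_i'\|_2\le4\cdot2\cdot\|A\|_2\|B\|_2\cdot\tfrac52\le80 .$$

The other two averages are bounded in the same way, so $(U_i',V_i')$ is a probe. Since $\tilde E[AU_iV_iB]\le C$, (27) gives (25).

*Summation.* For each $k$, choose $U,V$ as in the definition of $\rho_{k,m}$ with $|\mathrm{Cov}(U,V)|\ge\rho_{k,m}/2$. Pass to the best of the four pairs of positive and negative parts, and add nonnegative constants to make the means equal to one. This gives admissible $A_k,B_k$ with $|\mathrm{Cov}(A_k,B_k)|\ge\rho_{k,m}/8$.

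Choose $d$ with $2^d\ge4R(g_0+2)$, and fix $M$. Split the indices $k\in[m+d,M]$ into $2(m+d)$ classes, according to the residue of $k$ modulo $m+d$ and the sign of $\mathrm{Cov}(A_k,B_k)$. Within one class the extension step can be applied successively, starting from the probe $(1,1)$. All values lie in $[1/2,3/2]$, so summing (25) over the class gives

$$\tfrac1{16}\sum\rho_{k,m}\le1+C\delta\sum\rho_{k,m+2}.$$

Let $D_m=\sum_{k=m}^M\rho_{k,m}$, which is zero for $m>M$. If $\delta$ was chosen with $16C\delta\le1/2$, adding over the classes yields

$$D_m\le d+32(m+d)+\tfrac12D_{m+2}.$$

Iterating bounds $D_m$ independently of $M$. ■

To control characteristic functions we condition on both sides of a block, a device related to the conditional Cramér condition of Götze and Hipp (1983). Put

$$\gamma_n(\omega)=\tilde E\,\big|\tilde E[e^{i\omega\cdot Z_n}\,|\,\xi_j,\ j\notin[1,n]]\big|=\sup_\Phi|\tilde E[\Phi e^{i\omega\cdot Z_n}]|,$$

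where $\Phi$ ranges over functions of the outside coordinates with $|\Phi|\le1$. This quantity is nonincreasing in $n$. It is continuous and $\Gamma$-periodic in $\omega$.

**Lemma 6** *Under Assumptions 1–3, $\gamma_n\to0$ uniformly on compact subsets of $\mathbb R^2\setminus\Gamma$.*

**Proof.** Fix $\omega\notin\Gamma$, $k$ and $\epsilon>0$. Take two intervals $B,B'\subset[1,n]$ of length $k$. By martingale convergence, $\tilde E[e^{i\omega\cdot Z_B}|\xi_j,j\notin B]$ is within $\epsilon$ in $L^1$ of a variable $\chi$ with $|\chi|\le1$ that depends only on sites within a fixed distance of $B$. Define $\chi'$ likewise for $B'$.

If the intervals are far apart, we may replace $e^{i\omega\cdot Z_B}$ by $\chi$ in $\tilde E[\Phi e^{i\omega\cdot Z_n}]$, and then $e^{i\omega\cdot Z_{B'}}$ by $\chi'$. This gives

$$\gamma_n\le\tilde E|\chi||\chi'|+2\epsilon .$$

Let $n$ and the distance between the intervals grow, use (7), and then let $\epsilon\to0$. We get $\gamma_\infty:=\lim\gamma_n\le\gamma_k^2$ for every $k$, so $\gamma_\infty\le\gamma_\infty^2$. Lemma 1(v) gives $\gamma_\infty<1$. Hence $\gamma_\infty=0$, and Dini's theorem gives uniformity. ■

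**Proof.** [**Lemma 2**] We use two published facts about a strictly stationary, uniformly mixing, square-integrable sequence whose partial sums have variance $\sigma_n^2$.

- If $\sigma_n\to\infty$, then $\sigma_n^2=n\ell(n)$ with $\ell$ slowly varying on $(0,\infty)$ (Ibragimov and Linnik 1971, Theorem 18.2.3).
- If $\liminf\sigma_n^2/n>0$, then the standardized partial sums are asymptotically standard normal (Peligrad 1985).

Fix $u\in\mathbb R^2\setminus\{0\}$ and let $\sigma_n^2=\mathrm{Var}(u\cdot Z_n)$, which is finite by (2) and (4). For every small $s>0$, Lemma 6 gives $1-s^2\sigma_n^2/2\le\gamma_n(su)\to0$. So $\sigma_n\to\infty$, and the first fact applies.

Let $\Delta_j=\mathrm{Cov}(u\cdot Z_{(-2^j,0]},\,u\cdot Z_{(0,2^j]})$. Then

$$\Delta_j-\Delta_{j-1}=\mathrm{Cov}\big(u\cdot Z_{(-2^j,-2^{j-1}]},\,u\cdot Z_{(0,2^j]}\big)+\mathrm{Cov}\big(u\cdot Z_{(-2^{j-1},0]},\,u\cdot Z_{(2^{j-1},2^j]}\big).$$

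So $|\Delta_j-\Delta_{j-1}|\le C\rho_{j+1,2}\,\sigma^2_{2^j}$ for large $j$. Since $\sigma^2_{2^{j+1}}/\sigma^2_{2^j}\to2$, Lemma 5 shows that the series $\sum_k|\Delta_k|/\sigma^2_{2^k}$, taken over large $k$, converges. But

$$\ell(2^{k+1})/\ell(2^k)=1+\Delta_k/\sigma^2_{2^k}.$$

So $\ell(2^k)$ has a finite positive limit. By the uniform convergence theorem for slowly varying functions, $\ell(n)$ has the same limit.

Polarization now gives the positive definite limit $\Sigma$. The second fact and the Cramér–Wold device give the central limit theorem. ■

### 3.2 Proofs for Section 2.2

For Markov chains, local limit theorems follow from a factorization of the characteristic function; see Merlevède, Peligrad and Peligrad (2021). Here we cut the sum into only three pieces. One piece supplies smallness, and the other two supply integrability.

For a random vector $Y$ in $\mathbb R^2$ with characteristic function $\varphi$, let $Q(Y)$ be the supremum over $z$ of the probability that $|Y-z|\le1$. Then

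$$Q(Y)\le C\int_{|\omega|\le1}|\varphi|,\qquad\int_{|\omega|\le R}|\varphi|^2\le C_RQ(Y).\tag{28}$$

The first inequality is due to Esseen (1968). The second follows from $\int|\varphi|^2e^{-|\omega|^2/2}d\omega=2\pi Ee^{-|Y-Y'|^2/2}$, where $Y'$ is an independent copy of $Y$.

We also use a consequence of (7). If $q(g)\le1$, three intervals separated by gaps of $g$ sites have a joint density, relative to the product of their laws, within $3q(g)$ of 1.

**Proof.** [**Lemma 3**] *Step 1: smallness.* We claim that for all $\epsilon,R>0$ there is an $A$ such that, for large $n$,

$$\gamma_n(\omega)\le\epsilon\quad\text{whenever }|\omega|\le R\text{ and }\operatorname{dist}(\omega,\Gamma)\ge A/\sqrt n.\tag{29}$$

Deleting $g$ summands at each end of a block gives

$$\gamma_{l+2g}(\omega)\le|\tilde Ee^{i\omega\cdot Z_l}|+2g|\omega|\,\tilde E|Z_1|+3q(g).$$

Take $l=\lfloor A^2/(2|\omega|^2)\rfloor$. By Lemma 2, the upper limit of the first term as $\omega\to0$ is at most $e^{-A^2/C}$. Choose $A$ and $g$ large, and then $\delta$ small, so that the right side is at most $\epsilon$ for $0<|\omega|\le\delta$.

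If also $|\omega|\ge A/\sqrt n$ and $n\ge4g$, then $l+2g\le n$, so $\gamma_n(\omega)\le\epsilon$. Periodicity covers the $\delta$-neighborhood of $\Gamma$, and Lemma 6 covers the rest.

*Step 2: the bound (11).* Let $Q_n=Q(Z_n)$ and $p=\lfloor n/3\rfloor$. Cut $[1,n]$ into three blocks of length $p$ and a remainder. Their joint law is at most $\|\tilde K\|^3$ times the product law. By (28) and (29), for large $n$,

$$Q_n\le C\int_{|\omega|\le1}|\tilde Ee^{i\omega\cdot Z_p}|^3d\omega\le\frac{CA^2}{p}+C\epsilon Q_p,$$

where $C$ does not depend on $\epsilon$. For small $\epsilon$ this gives $nQ_n\le C'+\frac12pQ_p$. By induction, $Q_n\le C/n$.

Now suppose $n\ge2$ and $|z-n\mu|\ge2$. On the event $|Z_n-z|\le1$, one of the two halves of the sum deviates from its mean by at least $|z-n\mu|/4$. Pass to the product law of the halves, at the cost of a factor $\|\tilde K\|$. Apply Chebyshev's inequality to the deviating half and the concentration bound to the other. The result is $C|z-n\mu|^{-2}$. For $n=1$, Chebyshev's inequality suffices. This proves (11).

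*Step 3: reduction to independent blocks.* Fix $k$ and let $n$ be large. Cut $[1,n]$ into intervals $B_1,B_2,B_3$ whose lengths $n_j$ are within 1 of $n/3$. Let $E^\otimes$ denote expectation when the three blocks are independent, each with its law under $\tilde P$.

Let $U_k,V_k,\tilde K_k$ be $\mathcal F_{(-k,k]}$-measurable approximations that converge uniformly to $U,V,\tilde K$, with $U_k\in\mathcal Q^+$ and $V_k\in\mathcal Q^-$. Put

$$D=U_k\cdot\tilde K_k\circ\vartheta^{n_1}\cdot\tilde K_k\circ\vartheta^{n_1+n_2}\cdot V_k\circ\vartheta^n .$$

Apply Lemma 1(iii) at the two cuts in turn. For every bounded $\mathcal F_{[1,n]}$-measurable $F$, this gives

$$|\tilde E[U\,V\circ\vartheta^nF]-E^\otimes[DF]|\le\delta_kE^\otimes|F|,\tag{30}$$

where $\delta_k\to0$ does not depend on $n$. For $F=f(Z_n-z)$, the right side is at most $C\delta_k/n$ by Step 2. For $F=1$, (30) and (7) give

$$E^\otimes D=\tilde EU\,\tilde EV+O(\delta_k)+o(1).$$

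It therefore suffices to prove (12), for fixed $k$, with $nE^\otimes[Df(Z_n-z)]$ on the left and $E^\otimes D$ in place of $\tilde EU\,\tilde EV$.

*Step 4: Fourier inversion.* We have

$$E^\otimes[Df(Z_n-z)]=\frac1{4\pi^2}\int\hat f(\omega)e^{-i\omega\cdot z}E^\otimes[De^{i\omega\cdot Z_n}]\,d\omega.\tag{31}$$

Let $\mathcal E_j$ be generated by the first $k$ and the last $k$ coordinates of $B_j$, and put

$$\beta_j(\omega)=\tilde E\big|\tilde E[e^{i\omega\cdot Z_{B_j}}|\mathcal E_j]\big|.$$

Since $D$ is measurable with respect to $\mathcal E_1\vee\mathcal E_2\vee\mathcal E_3$,

$$|E^\otimes[De^{i\omega\cdot Z_n}]|\le C\beta_1\beta_2\beta_3,\qquad\beta_1\le\gamma_{n_1-2k}.$$

For large $n$, the joint law of the two ends of $B_j$ is at least half the product of their laws, by (7). So the conditional law of the interior of $B_j$ given $\mathcal E_j$ is at most $2\|\tilde K\|^2$ times its unconditional law. Jensen's inequality, Step 2 and the conditional form of (28) then give

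$$\int_{\operatorname{supp}\hat f}\beta_j^2\le C/n .$$

By (29) and the Cauchy–Schwarz inequality, the region $\operatorname{dist}(\omega,\Gamma)\ge A/\sqrt n$ contributes at most $C\epsilon/n$ to (31), for all sufficiently large $A$.

What remains is finitely many discs $\omega=\omega_0+v/\sqrt n$, with $\omega_0\in\Gamma$ and $|v|\le A$. On them, $e^{i\omega\cdot Z_n}=\zeta(\omega_0)^ne^{iv\cdot Z_n/\sqrt n}$.

In the last factor, delete the $k+g$ summands at each end of each block. This costs $O((k+g)A/\sqrt n)$. The remaining sum is independent of $D$ up to an error $O(q(g))$. Apply Lemma 2 to the three blocks, letting $n\to\infty$ and then $g\to\infty$. Uniformly in $|v|\le A$, we obtain

$$E^\otimes[De^{i\omega\cdot Z_n}]=\zeta(\omega_0)^ne^{i\sqrt n\,v\cdot\mu}\big(E^\otimes D\;e^{-v\cdot\Sigma v/2}+o(1)\big).$$

So $n$ times the contribution of this disc to (31) is

$$E^\otimes D\;\hat f(\omega_0)\zeta(\omega_0)^ne^{-i\omega_0\cdot z}\,\frac1{4\pi^2}\int_{|v|\le A}e^{-iv\cdot(z-n\mu)/\sqrt n}\,e^{-v\cdot\Sigma v/2}\,dv+o(1),$$

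uniformly in $z$. Letting $A\to\infty$ and $\epsilon\to0$ gives (12). ■
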